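\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\Y}{\mathcal Y}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title{\textbf{Operators and source terms for which the optimal $H^2$-obstacle is unique}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The obstacle of a coercive elliptic variational inequality is used as an unconstrained control, with cost $\int(\Delta\varphi)^2$. On a bounded $C^{1,1}$ domain of $\R^n$, $n\ge2$, with Lipschitz leading coefficients and bounded lower order coefficients, we determine all operators $A$ and sources $f$ for which the optimal obstacle is unique for every target. The function $\Delta A^{-1}f$ must be nonnegative and superharmonic. Up to a positive factor, $A$ must be $-\Delta$, or an explicit operator derived from the hyperbolic metric of a ball, or a member of a planar family parametrized by meromorphic functions. The last two cases carry a sign condition on the boundary. For all other data, and for every weight of the cost, some smooth target has two different optimal states.
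\end{abstract}

\noindent{\small\textbf{Key words:} obstacle control, uniqueness, superharmonic function, Einstein--Weyl equation.}

\noindent{\small\textbf{AMS Classification:} 49J40, 49K20, 35J86, 31B30.}

\section{Introduction}

A membrane under a load $f$ can be brought close to a target profile $z$ by shaping the obstacle on which it rests. The state depends nonlinearly on the obstacle, and many obstacles produce the same state. The resulting control problem is not convex, so the uniqueness of its solution is in doubt.

Adams, Lenhart and Yong \cite{ALY} treated the Laplacian without source, with the Dirichlet integral as the cost. They proved that the optimal obstacle is unique and coincides with its state. Source terms were added by Adams and Lenhart \cite{AL}, and semilinear inequalities were studied by Bergounioux and Lenhart \cite{BL}. Ito and Kunisch \cite{IK} obtained first order conditions for $H^1$-obstacles, which are sufficient under additional assumptions. Ghanem \cite{Gh} took a general elliptic operator $A$, a source $f\in L^2$ and the cost $\int(\Delta\varphi)^2$. He proved existence and necessary conditions, and did not discuss uniqueness.

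In this last problem, $A$ governs the state while $\Delta$ measures the control. We ask how the two must be related: \emph{for which $A$ and $f$ is the optimal obstacle unique for every target, and for which does it always coincide with its state?}

Two earlier results are close to this question. For a fixed obstacle and a distributed control, Christof and Wachsmuth \cite[Corollary 5.3]{CW} proved uniqueness when $A=-\Delta$ and the obstacle is subharmonic, by reduction to a convex problem. Our Lemma \ref{convex} is a reduction of the same kind as theirs and that of \cite{ALY}. In the other direction, Christof and Hafemeyer \cite{CH} used Chebyshev sets to show that a tracking problem with a non-affine, weakly continuous state map has several solutions for some desired state \emph{and desired control}. They point out that this may fail when the desired control is zero, as it is here. Neither result gives a necessary and sufficient condition.

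We give such a condition for unconstrained controls on $C^{1,1}$ domains (Theorem \ref{main}). The two properties in our question turn out to be equivalent. For $A=-\Delta$ they hold exactly when $f$ is nonpositive and subharmonic. In dimension $n\ge2$ they fail for $A=-\Delta+1$, whatever the source. However, they are not special to the Laplacian. For $f=0$, on a domain that is star-shaped about the origin and relatively compact in the unit ball, they hold for
\[
Aw=-\dv\frac{\nabla w}{(1-|x|^2)^2}+\frac{2(4-n)}{(1-|x|^2)^3}\,w .
\]
We find all the exceptional operators for $n\ge2$, assuming no regularity of the lower order coefficients beyond boundedness.

Section 2 fixes the setting. Section 3 reduces uniqueness to one sign condition on the source and one on the operator. Section 4 finds the operators that satisfy the second condition. The main theorem and its consequences are in Section 5.

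\section{Optimal control problem}

Let $\Omega\subset\R^n$ be bounded, open and connected, with $C^{1,1}$ boundary and outer unit normal $\eta$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The space $\U:=H^2(\Omega)\cap H^1_0(\Omega)$ is normed by $\|\Delta\cdot\|$, and $\U_+$ is its cone of nonnegative functions. Let $A$ be the operator associated with
\[
a(u,v):=\int_\Omega\Big(\sum_{i,j}a_{ij}\partial_iu\,\partial_jv+\sum_ia_i\partial_iu\,v+a_0uv\Big)dx .
\]
Throughout the paper we assume
\begin{equation}
\begin{cases}
a_{ij}\in C^{0,1}(\bar\Omega),\quad a_i,a_0\in L^\infty(\Omega),\\
(a_{ij})\text{ is uniformly elliptic, and $a$ is coercive on }H^1_0(\Omega).
\end{cases}
\tag{$\mathbf H$}
\end{equation}
These are the hypotheses of \cite{Gh} on the operator, without the restrictions $a_0\ge0$ and $n\le3$. The boundary is only assumed Lipschitz there. We need $C^{1,1}$ so that $A$ is an isomorphism from $W^{2,p}\cap W^{1,p}_0$ onto $L^p$ for $2\le p<\infty$ (by \cite[Theorem 9.15]{GT}, coercivity and the Fredholm alternative). By coercivity, $A^{-1}$ preserves nonnegativity.

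Fix $f\in L^2(\Omega)$. For $\varphi\in\U$, the state $y=\T(\varphi)$ is the solution of
\[
y\in\mathcal K(\varphi):=\{v\in H_0^1(\Omega)\mid v\ge\varphi\},\qquad a(y,v-y)\ge(f,v-y)\quad\forall v\in\mathcal K(\varphi).
\]
It is classical that $y\in\U$ (see \cite{BS}). Thus $y$ is characterized by
\begin{equation}\label{compl}
y\ge\varphi,\qquad Ay\ge f,\qquad (y-\varphi)(Ay-f)=0\quad\text{a.e. in }\Omega .
\end{equation}
In particular, the states form the closed convex set $\Y:=\{y\in\U\mid Ay\ge f\}$, and $\T(y)=y$ on $\Y$. Given $\nu>0$ and $z\in L^2(\Omega)$, we study
\begin{equation}
\min\Big\{J(\varphi):=\tfrac12\|\T(\varphi)-z\|^2+\tfrac\nu2\|\Delta\varphi\|^2,\ \varphi\in\U\Big\}.
\tag{$\mathcal P$}
\end{equation}

\begin{theo}\label{exist}
If $\varphi_k\rightharpoonup\varphi$ in $\U$, then $\T(\varphi_k)\to\T(\varphi)$ in $H^1_0(\Omega)$. Problem $(\mathcal P)$ has a solution.
\end{theo}

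\begin{proof}
(Compare \cite[Section 3.1]{Gh}.) The function $\T(\varphi)-\varphi$ solves a coercive inequality on the fixed cone $\mathcal K(0)$, with source $f-A\varphi$. Hence $\T$ is Lipschitz for the norm of $H^1_0(\Omega)$, a space in which $\U$ is compactly embedded. Existence follows by the direct method.
\end{proof}

\section{Reduction of problem $(\mathcal P)$}

This section is valid for all $n\ge1$.

\subsection{A criterion for uniqueness}

Consider the condition
\begin{equation}
(\Delta y,\Delta v)\le0\quad\text{whenever }y\in\Y,\ v\in\U_+,\ v\,(Ay-f)=0 .
\tag{$\mathbf C$}
\end{equation}
For such $y$ and $v$, \eqref{compl} gives $\T(y-\sigma v)=y$ for all $\sigma\ge0$.

\begin{lem}\label{convex}
Assume $(\mathbf C)$. For every $\nu$ and $z$, the functional $J$ has exactly one local minimizer in $\U$, and this minimizer belongs to $\Y$.
\end{lem}

\begin{proof}
Let $\varphi$ be a local minimizer, $y=\T(\varphi)$ and $v=y-\varphi$. If $v\ne0$, then $\sigma\mapsto J(y-\sigma v)$ is strictly increasing on $[0,\infty)$ by $(\mathbf C)$, a contradiction. So $\varphi\in\Y$. On this convex set $J$ is strictly convex, which gives uniqueness. Existence is Theorem \ref{exist}.
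\end{proof}

The converse adapts the theorem of Efimov, Stechkin and Tsar'kov on nearest points in weakly closed sets (see \cite{Ri}). We give a direct proof.

\begin{lem}\label{cheb}
Let $\nu>0$ and let $Z$ be a dense linear subspace of $L^2(\Omega)$. Suppose that, for each $z\in Z$, all solutions of $(\mathcal P)$ have the same state $y_z$. Then $(\mathbf C)$ holds.
\end{lem}

\begin{proof}
Set
\[
\Phi(\varphi):=\tfrac12\|\T(\varphi)\|^2+\tfrac\nu2\|\Delta\varphi\|^2,\qquad
M(z):=\max_{\varphi\in\U}\big[(z,\T(\varphi))-\Phi(\varphi)\big].
\]
The maximizers are the solutions of $(\mathcal P)$, so
\[
(z'-z,y_z)\le M(z')-M(z)\le(z'-z,y_{z'})\qquad(z,z'\in Z).
\]
If $z_k\to z$ in $Z$, the corresponding solutions are bounded in $\U$, and their weak cluster points are optimal for $z$ by Theorem \ref{exist}. Hence $y_{z_k}\to y_z$. Choose increasing finite dimensional subspaces $Z_k\subset Z$ with dense union, and let $\Pi_k$ be the orthogonal projections onto them. We have shown that $M|_{Z_k}$ is differentiable, with gradient $\Pi_ky_z$.

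Take $y,v$ as in $(\mathbf C)$, $\sigma>0$ and $0<t<1$. With $u:=A^{-1}1$, put
\[
\bar y:=y+tu,\qquad \bar\Phi:=(1-t)\Phi(y-\sigma v)+t\Phi(y+u).
\]
The obstacles $y-\sigma v$ and $y+u$ have states $y$ and $y+u$. Therefore $M(z)\ge(z,\bar y)-\bar\Phi$ for all $z$, and $M(z)-(z,\bar y)+\|z\|^2/(2k)$ attains its minimum over $Z_k$ at some $z_k$. Let $\varphi_k$ be optimal for $z_k$. Then $\Pi_k(y_{z_k}-\bar y)=-z_k/k$, and
\[
0\le\Phi(\varphi_k)=(z_k,y_{z_k})-M(z_k)\le\bar\Phi+(z_k,y_{z_k}-\bar y)=\bar\Phi-\|z_k\|^2/k .
\]
Thus $z_k/k\to0$, and $\varphi_k$ has a weak cluster point $\varphi$ with $\T(\varphi)=\bar y$ and $\Phi(\varphi)\le\bar\Phi$.

Since $A\bar y-f\ge t>0$, \eqref{compl} forces $\varphi=\bar y$. Letting $t\to0$ in $\Phi(\bar y)\le\bar\Phi$, we get $\|\Delta y\|^2\le\|\Delta(y-\sigma v)\|^2$. It remains to expand, divide by $\sigma$ and let $\sigma\to0$.
\end{proof}

\subsection{Separation of the source and the operator}

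\begin{lem}\label{super}
Let $g\in L^2(\Omega)$, and let $K\subset\Omega$ be compact, possibly empty. The following are equivalent:
\begin{itemize}
\item[(a)] $(g,\Delta v)\le0$ for every $v\in\U_+$ that vanishes near $K$;
\item[(b)] $\Delta g\le0$ in $\mathscr D'(\Omega\setminus K)$, and $\operatorname*{ess\,lim\,inf}_{x\to\partial\Omega}g\ge0$.
\end{itemize}
\end{lem}

\begin{proof}
Assume (a). Only the boundary inequality needs a proof. Let $\chi\ge0$ be smooth, with $\chi=0$ near $K$ and $\chi=1$ near $\partial\Omega$. Define $h\in H^1_0(\Omega)$ by
\[
(\nabla h,\nabla v)=(g,2\nabla\chi\cdot\nabla v+v\Delta\chi)\quad\forall v\in H^1_0(\Omega).
\]
For $v\in\U_+$ we have $(\chi g-h,\Delta v)=(g,\Delta(\chi v))\le0$. As $-\Delta v$ can be any nonnegative function in $L^2(\Omega)$, this gives $\chi g\ge h$. Near $\partial\Omega$ the function $h$ is harmonic with zero trace, so it tends to $0$ at $\partial\Omega$.

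Assume (b), and let $\tau\in\U$ solve $-\Delta\tau=1$. For $\varepsilon>0$, the function $g_k:=\min(g+\varepsilon,k\tau)$ is superharmonic and locally bounded in $\Omega\setminus K$, hence belongs to $H^1_\loc(\Omega\setminus K)$. It equals $k\tau$ near $\partial\Omega$. So $(g_k,\Delta v)=-(\nabla g_k,\nabla v)\le0$ for $v$ as in (a). Let $k\to\infty$, and then $\varepsilon\to0$.
\end{proof}

\begin{corol}\label{split}
Condition $(\mathbf C)$ is equivalent to the two conditions
\begin{gather}
\Delta A^{-1}f\text{ is nonnegative and superharmonic in }\Omega,\tag{$\mathbf C_f$}\\
(\Delta w,\Delta v)\le0\quad\text{whenever }w\in\U,\ Aw\ge0,\ v\in\U_+,\ v\,Aw=0.\tag{$\mathbf C_A$}
\end{gather}
\end{corol}

\begin{proof}
By Lemma \ref{super} and the minimum principle, $(\mathbf C_f)$ is the case $y=A^{-1}f$ of $(\mathbf C)$. Taking $y=A^{-1}f+\sigma w$ and $\sigma\to\infty$ gives $(\mathbf C_A)$. Conversely, write $y=A^{-1}f+w$ and add the two inequalities.
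\end{proof}

\section{Operators satisfying $(\mathbf C_A)$}

In this section $n\ge2$. Let $\W$ be the set of $w\in\U$ such that $Aw$ is nonnegative, bounded, and has compact support $K_w\subset\Omega$. These functions are nonnegative and belong to $W^{2,p}(\Omega)$ for all $p<\infty$, hence to $C^1(\bar\Omega)$. By Lemma \ref{super}, $(\mathbf C_A)$ implies
\begin{equation}\label{bih}
\Delta^2w\le0\ \text{ in }\Omega\setminus K_w,\qquad \operatorname*{ess\,lim\,inf}_{x\to\partial\Omega}\Delta w\ge0\qquad(w\in\W).
\end{equation}

\subsection{The principal part}

Fix $\bar x\in\Omega$, and let $\Gamma$ be the usual fundamental solution of $-\sum a_{ij}(\bar x)\partial_{ij}$. For $0\le\rho\in\mathscr D(\R^n\setminus\bar B_1)$ and small $r>0$, set
\[
V:=\Gamma*\rho,\qquad\rho_r(x):=r^{-n}\rho\big((x-\bar x)/r\big),\qquad w_r:=A^{-1}\rho_r\in\W .
\]

\begin{lem}\label{blow}
(a) As $r\to0$, we have $r^{n-1}w_r(\bar x+r\xi)\to0$ and $r^{n-1}(\nabla w_r)(\bar x+r\xi)\to\nabla V(\xi)$ uniformly for $\xi\in B_1$. Moreover $r^n(D^2w_r)(\bar x+r\xi)\to D^2V(\xi)$ in $L^2(B_1)$.

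(b) Let $\alpha\in\R$ and $\gamma\in\R^n$. If $\alpha w(\bar x)+\gamma\cdot\nabla w(\bar x)\le0$ for all $w\in\W$ with $\bar x\notin K_w$, then $\gamma=0$ and $\alpha\le0$.
\end{lem}

\begin{proof}
(a) Take $\bar x=0$. By scaling, the assertions hold with $V_r:=\Gamma*\rho_r$ in place of $w_r$, and
\[
|V_r|+|\nabla V_r|+|x|\,|D^2V_r|\le C(r+|x|)^{1-n}\quad\text{in }\Omega .
\]
Let $\chi\in\mathscr D(\Omega)$ equal $1$ near $0$. Since $a_{ij}$ is Lipschitz, $|A(\chi V_r)-\rho_r|\le C(r+|x|)^{1-n}$. For a fixed $p>n$, it follows that
\[
\|w_r-\chi V_r\|_{W^{2,p}(\Omega)}\le Cr^{1-n+n/p}.
\]
The error in the first two limits is therefore $O(r^{n/p})$, by Sobolev's embedding. In the third it is $O(r)$.

(b) By (a), $\gamma\cdot\nabla V(0)\le0$ for every $\rho$. Hence $\gamma\cdot\nabla\Gamma\le0$ outside $\bar B_1$. As $\nabla\Gamma$ takes every direction there, $\gamma=0$. For suitable $\rho$ and small $r$ we have $\nabla w_r(\bar x)\ne0$. Since $w_r\ge0$, this implies $w_r(\bar x)>0$, and so $\alpha\le0$.
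\end{proof}

\begin{theo}\label{principal}
If $(\mathbf C_A)$ holds, there are a Lipschitz function $\kappa>0$ on $\bar\Omega$ and bounded measurable $b$, $c$ such that
\begin{equation}\label{form}
A=\kappa\,(-\Delta+b\cdot\nabla+c).
\end{equation}
\end{theo}

\begin{proof}
By \eqref{bih} and Lemma \ref{blow}(a), $\Delta^2V\le0$ in $B_1$ for every $\rho$. By homogeneity, $\Delta^2\Gamma\le0$ in $\R^n\setminus\{0\}$. After a linear change of variables, this function is harmonic and homogeneous of degree $-n-2$. Its restriction to the sphere is then a spherical harmonic of degree $4$, and has mean zero. Having a sign, it vanishes.

Thus the distribution $\Delta^2\Gamma$ is a combination of derivatives of the Dirac mass. Applying $\sum a_{ij}(\bar x)\partial_{ij}$, we see that $\sum a_{ij}(\bar x)\xi_i\xi_j$ divides $|\xi|^4$. Since $|\xi|^2$ is irreducible over $\R$, this quadratic form equals $\kappa(\bar x)|\xi|^2$.
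\end{proof}

\subsection{The lower order terms}

For $A$ of the form \eqref{form}, define
\begin{align*}
s&:=\tfrac1n\big(2\dv b+|b|^2\big), & S_{ij}&:=\partial_ib_j+\partial_jb_i+b_ib_j-s\delta_{ij},\\
E&:=\Delta b+(b\cdot\nabla)b+2\nabla c+(2c+s)b, & Q&:=\Delta c+b\cdot\nabla c+c(c+s).
\end{align*}
The matrix $S$ is symmetric and has trace zero. For $w\in\U$, put
\[
\lambda:=Aw/\kappa,\qquad g:=b\cdot\nabla w+cw=\Delta w+\lambda .
\]
Suppose that $b$ and $c$ are smooth in $\Omega$. Expanding $\Delta g$ and substituting $\Delta w=g-\lambda$, we obtain
\begin{equation}\label{ident}
\Delta g=S:D^2w+E\cdot\nabla w+Qw-b\cdot\nabla\lambda-(c+s)\lambda\quad\text{in }\mathscr D'(\Omega).
\end{equation}

\begin{theo}\label{system}
An operator of the form \eqref{form} satisfies $(\mathbf C_A)$ if and only if $b$ and $c$ are smooth in $\Omega$,
\begin{equation}\label{sys}
S=0,\qquad E=0,\qquad Q\le0\quad\text{in }\Omega,
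\end{equation}
and
\begin{equation}\label{bc}
\limsup_{\Omega\ni x\to x'}\ b(x)\cdot\eta(x')\le0\qquad\forall x'\in\partial\Omega .
\end{equation}
\end{theo}

\begin{proof}
In Steps 1 to 4 we assume $(\mathbf C_A)$.

\emph{Step 1: a first gain of regularity.} We use the rule $\Delta(\phi u)=\phi\Delta u+2\nabla\phi\cdot\nabla u+u\Delta\phi$. By mollifying $\phi$, one sees that it holds when $\phi\in H^2_\loc$ is continuous, $u\in H^1_\loc\cap L^\infty_\loc$, and $\Delta u$ is a Radon measure.

Let $w\in\W$. In $\Omega\setminus K_w$, the function $\Delta w=b\cdot\nabla w+cw$ is bounded, and it is superharmonic by \eqref{bih}. So it belongs to $H^1_\loc$, its Laplacian is a measure, and $w\in H^3_\loc(\Omega\setminus K_w)$.

Given $\bar x\in\Omega$, Lemma \ref{blow}(b) shows that the vectors $(w(\bar x),\nabla w(\bar x))$ with $\bar x\notin K_w$ span $\R^{n+1}$. Choose $w^0,\dots,w^n$ giving a basis. Near $\bar x$ we can solve the linear system
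\[
cw^j+b\cdot\nabla w^j=\Delta w^j,\qquad j=0,\dots,n,
\]
for $(c,b)$. Its matrix is continuous and belongs to $H^2\cap W^{1,4}$ near $\bar x$, and the same is true of its inverse. Hence $b,c\in H^1_\loc(\Omega)$, and $\Delta b$, $\Delta c$ are Radon measures.

It follows that $S\in L^2_\loc$, and that $E$ and $Q$ are Radon measures. The product rule also justifies \eqref{ident} outside $K_w$. Thus, as measures,
\begin{equation}\label{meas}
S:D^2w+E\cdot\nabla w+Qw\le0\quad\text{in }\Omega\setminus K_w\qquad(w\in\W).
\end{equation}

\emph{Step 2: $S=0$.} Let $\mu:=|E|+|Q|$. Almost every $\bar x$ is an $L^2$-Lebesgue point of $S$ at which $\mu(B_r(\bar x))=O(r^n)$. At such a point, integrate \eqref{meas} with $w=w_r$ over $B_r(\bar x)$. By Lemma \ref{blow}(a), the last two terms contribute $O(r)$. Since $V$ is harmonic in $B_1$, the limit is
\[
0\ge\int_{B_1}S(\bar x):D^2V\,d\xi=|B_1|\,S(\bar x):D^2V(0).
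\]
As $\rho$ is arbitrary, $S(\bar x):D^2\Gamma(\xi)\le0$ for $|\xi|>1$. The left side is a positive multiple of $S(\bar x)\xi\cdot\xi$. A semidefinite matrix with trace zero vanishes, so $S(\bar x)=0$.

\emph{Step 3: $E=0$, $Q\le0$ and smoothness.} Write $E=\hat E\mu$ and $Q=\hat Q\mu$. Let $\bar x$ be a Lebesgue point of $(\hat E,\hat Q)$ with respect to $\mu$. Averaging \eqref{meas} over small balls gives
\[
\hat E(\bar x)\cdot\nabla w(\bar x)+\hat Q(\bar x)w(\bar x)\le0\quad\text{whenever }\bar x\notin K_w .
\]
By Lemma \ref{blow}(b), $E=0$ and $Q\le0$. The divergence of the equation $S=0$ is the elliptic system
\[
\Delta b+\big(1-\tfrac2n\big)\nabla\dv b=\dv\big(\tfrac1n|b|^2I-b\otimes b\big).
\]
Since $H^k_\loc\cap L^\infty$ is an algebra, $b\in H^k_\loc$ implies $b\in H^{k+1}_\loc$. So $b$ is smooth, and then $c$ is smooth because $E=0$.

\emph{Step 4: the boundary.} Let $0\ne w\in\W$. The strong maximum principle and Hopf's lemma give $\nabla w=-|\nabla w|\eta\ne0$ on $\partial\Omega$. Since $w\in C^1(\bar\Omega)$ and $b,c$ are bounded, \eqref{bc} is equivalent to
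\begin{equation}\label{gb}
\liminf_{x\to\partial\Omega}\,(b\cdot\nabla w+cw)\ge0 .
\end{equation}
This inequality is the second part of \eqref{bih}.

\emph{Step 5: the converse.} Assume \eqref{sys} and \eqref{bc}, and let $w,v$ be as in $(\mathbf C_A)$. Truncating $Aw$ in height and near $\partial\Omega$, we may suppose that $w\in\W$. The functions $v$, $\nabla v$ and $\Delta v$ vanish a.e.\ on $\{\lambda>0\}$. In particular $(\Delta w,\Delta v)=(g,\Delta v)$.

Choose $\chi\in\mathscr D(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $K_w$. Testing \eqref{ident} with $\chi v$ gives
\[
(g,\Delta(\chi v))=(Qw,\chi v)+\big(\lambda,\dv(\chi vb)-(c+s)\chi v\big)=(Qw,\chi v)\le0 .
\]
Moreover $\Delta g=Qw\le0$ outside $K_w$, and \eqref{gb} holds. By Lemma \ref{super}, $(g,\Delta((1-\chi)v))\le0$. Adding the two inequalities proves $(\mathbf C_A)$.
\end{proof}

\subsection{Solution of the system}

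The equation $S=0$ is the Einstein--Weyl equation on flat space for the one-form $b/2$. The next lemma is known in that context; see Eastwood and Tod \cite{ET}, and Calderbank \cite{Ca} for the different situation in the plane. We include a proof for completeness.

\begin{lem}\label{closed}
If $n\ge3$, every smooth solution of $S=0$ satisfies $\partial_ib_j=\partial_jb_i$.
\end{lem}

\begin{proof}
The equation restricts to three-dimensional coordinate slices, so let $n=3$. Let $(e_j)$ be the standard basis, and set $\omega:=\curl b$, $k:=s-\frac12|b|^2$ and $u:=\nabla k+kb$. The equation gives
\[
2\nabla b_j=se_j-b_jb-\omega\times e_j,\qquad u=\nabla s+\tfrac12sb+\tfrac12\omega\times b .
\]
For a scalar $\phi$ or a vector field $X$ to which a weight $q$ is assigned, put
\[
D_j\phi:=\partial_j\phi+qb_j\phi,\qquad D_jX:=\partial_jX+qb_jX+\tfrac12(e_j\times b)\times X .
\]
Leibniz's rule holds for all products, the weights being added. Give $e_j,\omega,k,u$ the weights $-\frac12,1,1,\frac32$. Then $D_ie_j=D_je_i$ and $D_jk=u_j$. Taking the curl of $\partial_jb=se_j-b_jb-\nabla b_j$, we get
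\[
\partial_j\omega=\big(\nabla s+\tfrac12sb\big)\times e_j-\tfrac32b_j\omega+\tfrac12(b\cdot\omega)e_j,\qquad\text{that is,}\quad D_j\omega=u\times e_j .
\]

Let $(i,j,p)$ be a cyclic permutation of $(1,2,3)$. From the definition,
\begin{equation}\label{comm}
\begin{split}
[D_i,D_j]X&=q\omega_pX+\big(\tfrac12\nabla b_p-\tfrac12(\dv b)e_p+\tfrac14b_pb\big)\times X\\
&=q\omega_pX+\tfrac14X_p\omega-\tfrac14(\omega\cdot X)e_p-\tfrac12k\,e_p\times X .
\end{split}
\end{equation}
For $X=\omega$, the left side is $D_iu\times e_j-D_ju\times e_i$. Its $l$-th component is $\delta_{lp}\sum_m(D_mu)_m-(D_lu)_p$. Taking the trace and substituting back, we find
\begin{equation}\label{Du}
\sum_m(D_mu)_m=\tfrac14|\omega|^2,\qquad D_ju=\tfrac12|\omega|^2e_j-\tfrac54(\omega\cdot e_j)\omega+\tfrac12k\,\omega\times e_j .
\end{equation}
Differentiating the last formula by Leibniz's rule yields
\[
[D_i,D_j]u=-\tfrac32\omega_pu-\tfrac{11}4u_p\omega+\tfrac74(\omega\cdot u)e_p-\tfrac12k\,e_p\times u .
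\]
Comparison with \eqref{comm} gives $3\omega_pu+3u_p\omega=2(\omega\cdot u)e_p$. Take the scalar product with $\omega_pu$ and sum over $p$. The result is $3|\omega|^2|u|^2+(\omega\cdot u)^2=0$. Hence $u=0$ on the open set $\{\omega\ne0\}$, and the first identity in \eqref{Du} shows that this set is empty.
\end{proof}

\begin{theo}\label{class}
Let $n\ge2$. An operator satisfying $(\mathbf H)$ satisfies $(\mathbf C_A)$ if and only if it is of one of the following types, where $\kappa>0$ is Lipschitz on $\bar\Omega$.
\begin{itemize}
\item[(I)] $A=-\kappa\Delta$.
\item[(II)] There are $t\in[0,1]$ and a ball $B_R(x_0)\supset\bar\Omega$, with $(x-x_0)\cdot\eta\ge0$ on $\partial\Omega$, such that
\[
A=\kappa\Big(-\Delta-\frac4\ell\,(x-x_0)\cdot\nabla+\frac{2(4-n)}{\ell}-\frac{8tR^2}{\ell^2}\Big),\qquad\ell:=R^2-|x-x_0|^2 .
\]
\item[(III)] $n=2$ and, with $\zeta:=x_1+ix_2$,
\[
A=\kappa\big(-\Delta+b\cdot\nabla-\tfrac14|b|^2\big),\qquad b_1+ib_2=\frac4{\bar\zeta-h(\zeta)},
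\]
where $h$ is meromorphic in $\Omega$, $\inf_\Omega|\bar\zeta-h|>0$, and $b$ satisfies \eqref{bc}.
\end{itemize}
\end{theo}

\begin{proof}
By Theorems \ref{principal} and \ref{system}, we must find the smooth bounded solutions of \eqref{sys} and \eqref{bc}. If $S=0$, then $\Delta b+(b\cdot\nabla)b=\nabla(s-\dv b)-(\dv b)b$, and therefore
\[
E=\nabla m+mb,\qquad m:=2c+s-\dv b .
\]
Thus $E=0$ implies that either $m\equiv0$, or $m$ has no zero and $b=-\nabla\log|m|$. In view of Lemma \ref{closed}, there are two cases to consider.

\emph{Case 1: $b$ is locally a gradient.} Write locally $b=2\nabla\ell/\ell$ with $\ell>0$. Then $S=0$ reads $4D^2\ell=s\ell I$. As $n\ge2$, this means that $\ell=\alpha|x|^2+\gamma\cdot x+\gamma_0$. In particular $b$ is analytic, so $\ell b=2\nabla\ell$ holds in all of $\Omega$ with one such polynomial. This equation prevents $\ell$ from vanishing in $\Omega$. Since $\nabla\log\ell$ is bounded, $\ell>0$ on $\bar\Omega$. The equation $E=0$ now says that $m\ell^2$ is constant, and \eqref{bc} says that $\partial_\eta\ell\le0$.

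If $\ell$ is constant, then $b=0$, $c$ is constant and $Q=c^2$. This gives exactly type (I).

Otherwise $\alpha<0$. Indeed, $\int_\Omega\Delta\ell\le0$ gives $\alpha\le0$, and $\gamma\cdot\eta\le0$ cannot hold on all of $\partial\Omega$ if $\gamma\ne0$. So we may take $\ell=R^2-|x-x_0|^2$, and \eqref{bc} becomes $(x-x_0)\cdot\eta\ge0$. We compute
\[
s=-\frac8\ell,\qquad\dv b=\frac{8-4n}\ell-\frac{8R^2}{\ell^2}.
\]
Hence $m\ell^2$ is constant if and only if $c=2(4-n)\ell^{-1}-8tR^2\ell^{-2}$ for some $t\in\R$. Finally, from
\[
(\Delta+b\cdot\nabla)\ell^{-1}=2n\ell^{-2},\qquad(\Delta+b\cdot\nabla)\ell^{-2}=(4n-8)\ell^{-3}+8R^2\ell^{-4},
\]
we obtain $Q=64R^4\,t(t-1)\,\ell^{-4}$. This gives exactly type (II).

\emph{Case 2: $n=2$, $m\equiv0$ and $b\not\equiv0$.} Here $s=\dv b+\frac12|b|^2$, so $m=0$ means $c=-\frac14|b|^2$. With $\beta:=b_1+ib_2$, we have
\[
S_{11}-S_{22}+2iS_{12}=4\partial_{\bar\zeta}\beta+\beta^2 .
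\]
Suppose that this vanishes. If $\sigma$ is a local solution of $4\partial_{\bar\zeta}\sigma=\beta$, then $e^\sigma\beta$ is holomorphic, so the zeros of $\beta$ are isolated. The function $h:=\bar\zeta-4/\beta$ is holomorphic away from these zeros and has poles at them. As $\beta$ is bounded, $A$ is of type (III).

Conversely, for type (III) the field $b$ is smooth, also at the poles of $h$, and $S=0$, $m=0$, $E=0$. Where $\beta\ne0$ we have $4\partial_{\bar\zeta}\log\beta=-\beta$, hence $\Delta\log|c|=-\dv b$. Therefore
\[
Q=c\,\big|\nabla\log|c|+\tfrac12b\big|^2\le0
\]
there, and $Q\le0$ everywhere by continuity.
\end{proof}

\begin{rem}
Types (II) and (III) do occur under $(\mathbf H)$. In type (II) take $\kappa=\ell^{-2}$. The form $a$ is then symmetric, and it is coercive because
\[
a(\ell v,\ell v)=\int_\Omega\big(|\nabla v|^2+8(1-t)R^2\ell^{-2}v^2\big)dx .
\]
For type (III), let $\Omega$ be simply connected and let $\Psi$ map it conformally onto the unit disc. By Kellogg's theorem, $\Psi'$ is continuous and nonzero on $\bar\Omega$, and $\eta\Psi'/\Psi=|\Psi'|$ on $\partial\Omega$. Take $h=N\Psi'/\Psi+h_0$, where $h_0$ is any holomorphic function with $|h_0|\le1$. For large $N$, \eqref{bc} holds and $|b|\le C/N$, so the form with $\kappa=1$ is coercive. This family is infinite dimensional.
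\end{rem}

\begin{rem}
Let $L$ be the conformal Laplacian of the hyperbolic metric $4R^2\ell^{-2}|dx|^2$. In type (II), $Aw$ equals $(L+2-2t)(\ell^{(n-4)/2}w)$ up to a positive factor. The endpoints $t=1$ and $t=0$ are the two factors in the known formula $L(L+2)$ for the Paneitz operator of hyperbolic space \cite{Go}, which is conformally equivalent to $\Delta^2$. The case $t=1$ corresponds to Almansi's biharmonic functions $\ell v$, with $v$ harmonic.
\end{rem}

\section{Necessary and sufficient uniqueness conditions for $(\mathcal P)$}

We can now answer the question of the introduction.

\begin{theo}\label{main}
Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected $C^{1,1}$ open set. Assume $(\mathbf H)$, let $f\in L^2(\Omega)$, and let $Z$ be any dense linear subspace of $L^2(\Omega)$, for instance $\mathscr D(\Omega)$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $\nu>0$ and every $z\in L^2(\Omega)$, problem $(\mathcal P)$ has exactly one solution.
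\item[(ii)] There is $\nu>0$ such that, for every $z\in Z$, all solutions have the same state.
\item[(iii)] There is $\nu>0$ such that, for every $z\in Z$, every solution coincides with its state.
\item[(iv)] $A$ is of type (I), (II) or (III), and $\Delta A^{-1}f$ is nonnegative and superharmonic.
\end{itemize}
When they hold, for all $\nu$ and $z$ the solution is the only local minimizer of $J$, coincides with its state, and solves the convex problem
\begin{equation}\label{qp}
\min\big\{\tfrac12\|\varphi-z\|^2+\tfrac\nu2\|\Delta\varphi\|^2,\ \varphi\in\U,\ A\varphi\ge f\big\}.
\end{equation}
\end{theo}

\begin{proof}
By Corollary \ref{split} and Theorem \ref{class}, (iv) is equivalent to $(\mathbf C)$. By Lemma \ref{convex}, $(\mathbf C)$ implies (i), (iii) and the last assertion. Clearly (i) implies (ii). So does (iii), since $J$ is strictly convex on $\Y$. Finally, (ii) implies $(\mathbf C)$ by Lemma \ref{cheb}.
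\end{proof}

\begin{corol}
Keep the hypotheses of Theorem \ref{main}.
\begin{itemize}
\item[(a)] For $A=-\Delta$, uniqueness for all targets holds if and only if $f\le0$ and $\Delta f\ge0$. In this case $\varphi\in\U$ is optimal if and only if there is $p\in\U$ with
\[
-\Delta\varphi=\max(f,p/\nu),\qquad-\Delta p=z-\varphi .
\]
\item[(b)] Suppose that $A$ has constant coefficients and is not a multiple of $-\Delta$. Then, for every $f$ and every $\nu>0$, some $z\in\mathscr D(\Omega)$ has two different optimal states.
\item[(c)] If $a_0\ge0$, as in \cite{Gh}, the operators allowed in (iv) are those of type (I) and those of type (II) with $4tR^2\le(4-n)\min_{\bar\Omega}\ell$. In particular, only type (I) remains when $n\ge5$.
\end{itemize}
\end{corol}

\begin{proof}
In (a), $\Delta A^{-1}f=-f$, and the system is the optimality condition of \eqref{qp} in the variable $-\Delta\varphi\ge f$. For (b), note that $b$ is not constant in types (II) and (III). For (c), use $a_0=\kappa c$.
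\end{proof}

\begin{rem}
The same rigidity does not hold for $n=1$. Let $\Omega=(0,1)$, so that $A$ has the form \eqref{form}. Let $u_0,u_1$ be solutions of $Au=0$, positive in $\Omega$ and vanishing at $0$ and at $1$ respectively. Then $(\mathbf C_A)$ holds if and only if $u_0''$ and $u_1''$ are concave, $u_0''(0^+)\ge0$ and $u_1''(1^-)\ge0$.

Necessity follows from \eqref{bih}, since a nonzero $w\in\W$ is a positive multiple of $u_0$ to the left of $K_w$, and of $u_1$ to the right. Conversely, let $w,v$ be as in $(\mathbf C_A)$. The Green function expresses $(w'',v'')=(bw'+cw,v'')$ as a nonnegative superposition of the integrals $\int_0^\xi u_0''v''$ and $\int_\xi^1u_1''v''$, over points $\xi$ where $v=v'=0$. The first integral is nonpositive by Lemma \ref{super}, applied to $v1_{(0,\xi)}$ with $g=u_0''1_{(0,\xi')}$, $K=\{\xi'\}$ and $\xi<\xi'<1$. The second is treated in the same way. So Theorem \ref{main} holds for $n=1$, with this condition in place of the three types.
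\end{rem}

\section*{Conclusion}

For unconstrained $H^2$-obstacles on a $C^{1,1}$ domain, uniqueness for all targets is equivalent to the identity ``state $=$ obstacle'' for all targets, and it does not depend on $\nu$. We have determined the operators and sources for which it holds. For these data, $(\mathcal P)$ reduces to a convex quadratic program. For all other data satisfying $(\mathbf H)$, several global minimizers occur already for some smooth target. Constraints on the control and less regular domains have not been treated.

\end{document}
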